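# Recombined conjugate gradient iterates are asymptotically optimal among equivariant minimum-variance portfolios in Gaussian factor models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient methods for portfolio selection minimize the sample variance, whereas the investor bears the true variance. We show that their first few iterates nevertheless span a nearly optimal portfolio. Suppose that returns are independent and Gaussian, that the number of assets is at most a fixed multiple of the sample size, and that the covariance matrix has bounded condition number apart from a bounded number of arbitrarily large factor eigenvalues. For every $\varepsilon>0$ and all large samples, a bounded number of iterates, recombined with a bounded number of extra observations, gives an expected true variance within a factor $1+\varepsilon$ of the best equivariant rule. The comparison covers every measurable function of the sample covariance matrix that commutes with the rotations fixing the budget vector, even one tuned to the true covariance matrix. In a one-factor example, every eigenvalue shrinkage rule is worse than our method by a factor at least proportional to the number of assets per observation.

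**Mathematics Subject Classification 2020:** 90C20, 65F10, 62H12, 91G10

**Keywords:** Conjugate gradient, Early stopping, Out-of-sample risk, Equivariance, Portfolio selection.

## 1. INTRODUCTION

The minimum-variance problem of Markowitz [18] is

$$\min V(w)=w^\top\Sigma w\quad\text{subject to}\quad \mathbf 1^\top w=1,\tag{1}$$

where $w\in\mathbb R^n$ holds the portfolio weights and $\Sigma$ is the covariance matrix of the returns. We denote its optimal value by $V_*$. In practice $\Sigma$ is replaced by the sample covariance matrix $S$ of $T+1$ observations. Starting from $w_0=\mathbf 1/n$, the conjugate gradient (CG) method [13] generates

$$w_{i+1}=w_i+\alpha_id_i,\qquad \alpha_i=\frac{\|g_i\|^2}{d_i^\top Sd_i},\tag{2}$$

with $g_i=(I-\mathbf 1\mathbf 1^\top/n)Sw_i$ and

$$d_0=-g_0,\qquad d_i=-g_i+\frac{\|g_i\|^2}{\|g_{i-1}\|^2}\,d_{i-1}.\tag{3}$$

Mtagulwa et al. [20] proposed a hybrid CG method and ran it to convergence on the sample problem for ten stocks. With exact steps on a quadratic, their direction reduces to the classical one. They impose the budget by eliminating one weight, while (3) uses an orthogonal projection.

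For many assets, solving the sample problem accurately can be a poor way to reduce $V$, and several corrections have been proposed. For example, Ledoit and Wolf [16; 17] keep the eigenvectors of $S$ and shrink its eigenvalues. The rule of [17] is asymptotically optimal in that class under a rotation-invariance assumption on the return signal, but Bongiorno and Challet [4] observed that it need not be optimal for a given portfolio problem. Bodnar et al. [3] shrink the weights towards a target such as $w_0$. Goldberg et al. [12] move the leading eigenvector towards $\mathbf 1$.

Another possibility is to stop (2) early. DeMiguel et al. [9] introduced the resulting portfolios and reported good empirical performance. In signal processing, Rubio and Mestre [23] estimated the best coefficients on a sample Krylov space of fixed dimension. Ding and Trogdon [10] described the convergence of CG on spiked sample covariance matrices. More recently, Hucker and Reiß [14] analysed early stopping of CG in inverse problems, and Hucker et al. [15] compared its risk with those of gradient flow and ridge regression up to constant factors. Bellec and Tan [1] estimated the risk along first-order iterations, and Celentano et al. [7] obtained lower bounds within the class of first-order methods.

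These works study particular families of rules. They leave open whether some other use of $S$, however expensive, could do better. In this paper, we prove that asymptotically no equivariant rule can, for Gaussian returns with $n=O(T)$ and a spectrum that is bounded apart from finitely many factors. To our knowledge, this is the first such result with leading constant one against all measurable equivariant rules. The next section gives the method and the benchmark.

## 2. A RECOMBINED CONJUGATE GRADIENT METHOD

A *rule* is a Borel map $S\mapsto w(S)$ with $\mathbf 1^\top w(S)=1$. Let $\mathcal O$ be the group of orthogonal matrices fixing $\mathbf 1$. A rule is *equivariant* if

$$w(OSO^\top)=Ow(S)\quad\text{for all }O\in\mathcal O.$$

Examples are eigenvalue shrinkage, principal component models with a scalar residual variance, shrinkage of weights or eigenvectors towards $\mathbf 1$, and the iterates (2). With $\Sigma_O=O\Sigma O^\top$ and $dO$ the Haar probability measure, define

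$$R_T(\Sigma)=\inf_{w}\int_{\mathcal O}\mathbb E_{\Sigma_O}\big[w(S)^\top\Sigma_O\,w(S)\big]\,dO,\tag{4}$$

where the infimum is over all rules. This is the least risk of an investor who is told $\Sigma$ up to a random rotation in $\mathcal O$. For an equivariant rule the integrand is constant. Hence every equivariant rule, even one designed for the given $\Sigma$, satisfies $\mathbb E\,V(w(S))\ge R_T(\Sigma)$.

The affine hull of $w_0,\dots,w_k$ consists of the portfolios in $\mathcal K_{k+1}$, where

$$\mathcal K_j=\operatorname{span}\{\mathbf 1,S\mathbf 1,\dots,S^{j-1}\mathbf 1\}.$$

Motivated by [9] and [23], we keep this hull and choose a point in it with a small second sample.

**Algorithm 1** A recombined conjugate gradient method (RCG Method)

1. Choose integers $k\ge1$ and $t\ge k+2$. Let $S'$ be the sample covariance matrix of $t+1$ further observations.
2. Compute $w_0,\dots,w_k$ from $S$ by (2) and (3), stopping earlier if $g_i=0$.
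3. Return the minimizer $\hat w$ of $w^\top S'w$ over the affine hull of these iterates.

Step 3 is a least squares problem in at most $k$ variables. Its statistical cost is classical [21; 22]. For Gaussian returns, minimizing $w^\top S'w$ over a fixed $d$-dimensional affine set of portfolios gives expected true variance $(t-1)/(t-d-1)$ times the minimum of $V$ on that set. Conditioning on $S$, we obtain

$$\mathbb E\,V(\hat w)\le\frac{t-1}{t-k-1}\ \mathbb E\min\{V(w):w\in\mathcal K_{k+1},\ \mathbf 1^\top w=1\}.\tag{5}$$

## 3. ASYMPTOTIC OPTIMALITY OF THE NEW APPROACH

Fix $\rho>0$, $\kappa\ge1$ and an integer $r\ge0$. The analysis uses two assumptions.

**ASSUMPTION 3.1.** The observations are independent and Gaussian, with a common mean and a positive definite covariance matrix $\Sigma$. Moreover, $n\le\rho T$.

**ASSUMPTION 3.2.** At most $r$ eigenvalues of $\Sigma$ exceed $\kappa\lambda_{\min}(\Sigma)$.

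Since only ratios of risks matter, we take $\lambda_{\min}(\Sigma)=1$ and rescale the budget constraint to $e^\top w=1$, where $e=\mathbf 1/\sqrt n$.

In this section $O$ is Haar distributed and the data are drawn with covariance $\Sigma_O$. We write $\Sigma$ for $\Sigma_O$ unless the dependence on $O$ matters, and expectations include $O$. By equivariance, this does not change either side of (5).

Write $S=\Sigma^{1/2}W\Sigma^{1/2}$, where $TW$ is standard Wishart with $T$ degrees of freedom, and put

$$H=I+S,\qquad \|x\|_H^2=x^\top Hx,\qquad L=\kappa(2+\sqrt\rho)^2.$$

Let $\mathcal G$ be the event that at most $r$ eigenvalues of $S$ exceed $L$. For $F\subset[0,\infty)$, let $\Pi_F$ be the spectral projector of $S$ and $n_F$ its rank. Set $\Pi=\Pi_{[0,3L]}$.

Constants $C$ depend only on $\rho,\kappa,r$, and $T$ is always large. Almost surely $\dim\mathcal K_j=j$ for $j\le\min(n,T)$, because the relevant Gram determinant is a nonzero polynomial in the data.

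We first compare the true and sample norms.

**LEMMA 3.1.** Let $\Xi$ be the least number such that $\Sigma\preceq\Xi H$.

(a) We have $\mathbb E\,\Xi^4\le C$. With probability tending to one uniformly, $\Xi\le C$, $\|W\|\le L/\kappa$, and $\mathcal G$ holds.

(b) There is a rule $w^\circ\in\mathcal K_{r+1}$ with $\mathbb E\,(V(w^\circ)/V_*)^2\le C$.

The bounds on $\Xi$ remain valid if $TS$ is Wishart with between $T/2$ and $T$ degrees of freedom and any positive semidefinite covariance matrix having at most $r$ eigenvalues above $\kappa$.

PROOF.

Condition on $O$ and write $W=G^\top G$, where $G$ has independent $N(0,1/T)$ entries. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $\kappa$. Let $s$ be the least singular value of $G$ on the range of $P$, with $s=1$ if $P=0$. Then

$$s\|P\Sigma^{1/2}x\|\le\|G\Sigma^{1/2}x\|+\sqrt\kappa\,\|G\|\|x\|,$$

so $\Xi\le\kappa+(1+\kappa\|W\|)/s^2$.

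The extreme singular values of a standard Gaussian $m\times p$ matrix, $m\ge p$, lie within $\sqrt p+u$ of $\sqrt m$ with probability at least $1-2\exp(-u^2/2)$ [8]. Thus $\|W\|$ has bounded moments, and with probability tending to one we have $\|W\|\le L/\kappa$ and $s\ge1/2$. Also, $s^{-2}$ is at most the trace of an inverse Wishart matrix. That trace is a sum of at most $r$ variables of the form $T/\chi^2_\nu$ with $\nu\ge T/2-r$, so it has bounded moments of each fixed order. Since $S\preceq\|W\|\Sigma$, part (a) and the final assertion follow.

For (b), let $\lambda_i$ run over the $\min(r+1,n)$ largest eigenvalues of $S$. Define a polynomial $p$ of degree at most $r$ by

$$(1+\lambda)p(\lambda)=1-\prod_i\Big(1-\frac{1+\lambda}{1+\lambda_i}\Big).$$

On the spectrum of $S$ this expression lies between $(1+\kappa\|W\|)^{-1}$ and $1$. Put $y=p(S)e$ and $w^\circ=y/e^\top y$. Then $y^\top Hy\le e^\top y$. Using $H\preceq(1+\|W\|)\Sigma$, we get

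$$V(w^\circ)\le\frac{\Xi}{e^\top y}\le\frac{\Xi(1+\kappa\|W\|)}{e^\top H^{-1}e}\le\Xi(1+\kappa\|W\|)(1+\|W\|)V_*.$$

The moment bounds finish the proof. $\square$

The next lemma shows that $\Sigma$ maps $\mathcal K_j$ into $\mathcal K_{j+1}$ up to Gaussian noise. It is the Bartlett decomposition [21] along adaptively chosen directions, a device also used in [6].

**LEMMA 3.2.** Fix $O$ and $j<\min(n,T)$. For $1\le i\le j$ there are random vectors $u_i\in\mathcal K_{i+1}$ and $\zeta_i$, and random scalars $\chi_i>0$, with the following properties.

(a) Every $v\in\mathcal K_j$ satisfies

$$\Sigma v=\sum_{i=1}^j\frac{a_i}{\chi_i}\big(\sqrt T\,u_i-\zeta_i\big)\quad\text{with}\quad\sum_i a_i^2=V(v).\tag{6}$$

(b) Let $S_i=S-\sum_{l\le i}u_lu_l^\top$. Given $u_1,\dots,u_{i-1}$, the variables $\chi_i,\zeta_i,S_i$ are independent, with

$$\chi_i^2\sim\chi^2_{T-i+1},\qquad\zeta_i\sim N(0,\Sigma_i),\qquad TS_i\sim\mathrm{Wishart}(T-i,\Sigma_i).$$

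Here $0\preceq\Sigma_i\preceq\Sigma$, and $\Sigma_i$ is determined by $u_1,\dots,u_{i-1}$.

PROOF.

Apply Gram–Schmidt to $\Sigma^{1/2}e,\Sigma^{1/2}Se,\dots$ to obtain $p_1,p_2,\dots$. Starting from $W_0=W$, set

$$x_i=\frac{W_{i-1}p_i}{(p_i^\top W_{i-1}p_i)^{1/2}},\qquad W_i=W_{i-1}-x_ix_i^\top.$$

Then $W_i$ annihilates $p_1,\dots,p_i$. Therefore $x_1,\dots,x_i$ determine the action of $W$ on $\Sigma^{1/2}\mathcal K_i$, and hence determine $p_{i+1}$. By induction they also lie in $W\Sigma^{1/2}\mathcal K_i=\Sigma^{-1/2}S\mathcal K_i$.

Let $P_i$ project onto $\{p_1,\dots,p_i\}^\perp$. Suppose that, given $x_1,\dots,x_{i-1}$, we have $TW_{i-1}\sim\mathrm{Wishart}(T-i+1,P_{i-1})$. Write this matrix as $Z^\top Z$ with Gaussian rows, and rotate the rows so that $Zp_i$ points along the first axis. This gives $\sqrt T\,x_i=\chi_ip_i+\gamma_i$, where

$$\chi_i^2\sim\chi^2_{T-i+1},\qquad\gamma_i\sim N(0,P_i),\qquad TW_i\sim\mathrm{Wishart}(T-i,P_i)$$

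are conditionally independent. The induction therefore continues.

Take $u_i=\Sigma^{1/2}x_i$, $\zeta_i=\Sigma^{1/2}\gamma_i$ and $\Sigma_i=\Sigma^{1/2}P_i\Sigma^{1/2}$. This proves (b), and expanding $\Sigma^{1/2}v=\sum_ia_ip_i$ gives (6). $\square$

We now come to the main estimate. It limits what any function of $S$ can predict about $\Sigma v$. The proof rotates one tridiagonal chain slowly into another. We borrow this idea from the Mermin–Wagner argument [19] in its entropy form [11], and from the gradual exchange of Berg [2].

**LEMMA 3.3.** Fix $S$, a vector $v$, an integer $\ell\ge1$ and numbers $A,M>0$. Let $I_1,\dots,I_m\subset[0,2L]$ be disjoint intervals of length at most $\ell^{-2}$, and let $\Lambda$ be diagonal with $\Lambda_{bb}\in I_b$. Suppose that:

(i) $Y$ has $m$ orthonormal columns in the range of $\Pi$, all orthogonal to $e$ and $v$, and $\|SY-Y\Lambda\|\le2\ell^{-2}$;

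(ii) for each $b$, the space $E_b$ of vectors in the range of $\Pi_{I_b}$ orthogonal to $e$, $v$ and the columns of $Y$ is nonzero;

(iii) $a\in\mathbb R^m$ satisfies $a_b^2\le A\dim E_b/T$ for each $b$.

Let $h(O)=\Pi\Sigma_Ov$ if this vector has norm at most $M$, and $h(O)=0$ otherwise. Then

$$\mathbb E\big[(Ya)^\top h(O)\mid S\big]\le CM\sqrt{A/\ell}.$$

PROOF.

We may assume $a\ne0$. Independently of $O$, draw a matrix $X$ with independent columns, the $b$-th being uniform on the unit sphere of $E_b$. Choose an orthogonal $Q$ with first column $a/\|a\|$ such that $J=Q^\top\Lambda Q$ is tridiagonal. The columns $y_i$ of $YQ$ and $z_i$ of $XQ$ are jointly orthonormal. Call their span $\mathcal V$.

Let $U$ be the identity on $\mathcal V^\perp$, and put

$$Uy_i=\cos\theta_i\,y_i+\sin\theta_i\,z_i,\qquad Uz_i=-\sin\theta_i\,y_i+\cos\theta_i\,z_i,$$

where $\theta_i=\frac\pi2\max\{0,1-(i-1)/\ell\}$. Then $U\in\mathcal O$, $Uv=v$, $U\Pi=\Pi U$ and $UYa=Xa$. Consequently $h(UO)=Uh(O)$, and

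$$(Xa)^\top h(UO)=(Ya)^\top h(O).\tag{7}$$

We next show that $U$ changes $S$ very little on average. Let $S_0$ equal $\sum_{i,l}J_{il}(y_iy_l^\top+z_iz_l^\top)$ on $\mathcal V$, and the compression of $S$ on $\mathcal V^\perp$. By (i) and $\|SX-X\Lambda\|\le\ell^{-2}$, the matrix $\Delta=S-S_0$ has norm at most $6\ell^{-2}$. Since $U-I$ has rank at most $2\ell$, the nuclear norm of $U^\top\Delta U-\Delta$ is at most $48/\ell$. Moreover,

$$\begin{aligned}U^\top S_0U-S_0=\sum_{|i-l|=1}J_{il}\Big[&(\cos(\theta_i-\theta_l)-1)(y_iy_l^\top+z_iz_l^\top)\\&+\sin(\theta_i-\theta_l)(y_iz_l^\top-z_iy_l^\top)\Big].\end{aligned}$$

The sine terms have mean zero, because the $y_i$ are fixed and $\mathbb Ez_i=0$. At most $2\ell$ cosine terms are nonzero, and each has nuclear norm at most $\pi^2L/(2\ell^2)$. Hence

$$\big\|\mathbb E_X[U^\top SU]-S\big\|_*\le(10L+48)/\ell.\tag{8}$$

Given $S$, the law of $O$ has Haar density proportional to $\exp(-\frac T2\operatorname{tr}(\Sigma_O^{-1}S))$. By invariance of Haar measure, the relative entropy of the law of $(X,UO)$ with respect to that of $(X,O)$ is

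$$\mathcal D=\frac T2\,\mathbb E\operatorname{tr}\big(\Sigma_O^{-1}(U^\top SU-S)\big)\le\frac{CT}{\ell}.$$

Here we used (8), the independence of $X$ and $O$, and $\|\Sigma_O^{-1}\|\le1$.

A uniform unit vector $\xi$ in dimension $d$ satisfies $\mathbb E\exp(x^\top\xi)\le\exp(\|x\|^2/2d)$. The spaces $E_b$ are mutually orthogonal, so (iii) gives

$$\log\mathbb E\exp\big(\sigma(Xa)^\top h(O)\big)\le\frac{\sigma^2AM^2}{2T}\quad\text{for all }\sigma>0.$$

The entropy inequality $\mathbb E_{P}\phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}\exp\phi$ [5], together with (7), now yields

$$\mathbb E\big[(Ya)^\top h(O)\mid S\big]\le\frac{\mathcal D}{\sigma}+\frac{\sigma AM^2}{2T}.$$

Taking $\sigma=T/(M\sqrt{A\ell})$ completes the proof. $\square$

Lemma 3.3 treats vectors spread over large spectral subspaces, and Lemma 3.2 will treat those confined to small ones. Together they show that early and late Krylov directions are almost uncorrelated on average.

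**LEMMA 3.4.** For every $j$ and $\varepsilon>0$ there are integers $D=D(j,\varepsilon)$ and $T_1$, depending otherwise only on $\rho,\kappa,r$, with the following property. Let $T\ge T_1$. Let $v\in\mathcal K_j$ and $c\perp\mathcal K_D$ be measurable functions of $S$ that vanish off $\mathcal G$ and satisfy $\|v\|_H,\|c\|_H\le1$. Then

$$|\mathbb E\,c^\top\Sigma v|\le\varepsilon.$$

PROOF.

Suppose not. Changing the sign of $c$ if necessary, we obtain a sequence of instances with $D,T\to\infty$ and $\mathbb E\,c^\top\Sigma v>\varepsilon$. Eventually $n>j$, since otherwise $c=0$. We write $o_P(1)$ for terms tending to zero in probability along this sequence.

The measures $F\mapsto\mathbb E[n_F/T+\|\Pi_Fc\|^2]$ on $[0,3L]$ have mass at most $\rho+1$. Pass to a subsequence along which they converge weakly to a measure $\mu$.

Fix $\ell$. Partition $[0,\infty)$ into intervals $I_1,\dots,I_B$ of length at most $\ell^{-2}$ and a last interval $I_\infty$ starting in $(L,2L)$. Choose the division points so that none is an atom of $\mu$. If $N_\delta$ is their closed $\delta$-neighbourhood, then

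$$\lim_{\delta\to0}\ \limsup_{T\to\infty}\ \mathbb E\big[n_{N_\delta}/T+\|\Pi_{N_\delta}c\|^2\big]=0.\tag{9}$$

Let $F$ be a union of these intervals. For small $\delta$, choose a continuous $g:[0,\infty)\to[0,1]$ equal to the indicator of $F$ outside $N_\delta$. On $\mathcal G$, the matrices $S,S_1,\dots,S_j$ have at most $(j+1)r$ eigenvalues above $3L$ in total. We claim that there is a polynomial $f$, of degree bounded along the sequence, such that

$$|f-g|\le\delta\ \text{ on }[0,3L],\qquad f=g\ \text{ at those eigenvalues}.\tag{10}$$

Replacing $g$ by $1-g$ if needed, we may suppose that $g=0$ on $[2L,\infty)$. Let $\omega(\lambda)=\prod(1-\lambda/z)$, where $z$ runs over those eigenvalues. On $[0,3L]$ we have $0<\omega\le1$, and the possible functions $g/\omega$ form a bounded equicontinuous family. Approximate $g/\omega$ by its Bernstein polynomial of a sufficiently large fixed degree and multiply by $\omega$. This proves the claim.

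*Step 1.* Let $\mathcal X=\Pi\mathcal K_j$, with orthogonal projector $P_{\mathcal X}$. We show that

$$\|P_{\mathcal X}\Pi_{I_b}c\|=o_P(1),\qquad1\le b\le B.\tag{11}$$

Take $F=I_b$ and a unit vector $x=\Pi x'$ with $x'\in\mathcal K_j$. By (10), $f(S)x=f(S)x'$, which is orthogonal to $c$ for large $D$. Thus $|c^\top\Pi_{I_b}x|\le\delta+\|\Pi_{N_\delta}c\|$, and (9) gives (11).

*Step 2.* We show that, for each union $F$,

$$|c^\top\Pi_F\Sigma v|\le Cj\sqrt{n_F/T}+o_P(1).\tag{12}$$

Replacing $\Pi_F$ by $f(S)$ changes the left side by at most $C\Xi(\delta+\|\Pi_{N_\delta}c\|)$. For large $D$, the vectors $S^pc$ with $p\le\deg f$ are orthogonal to $u_1,\dots,u_j$. Hence $f(S)c=f(S_i)c$, and this vector is orthogonal to each $u_i$.

Put $H_i=I+S_i\preceq H$. Since $|f|\le g+\delta$ on the spectrum of $S_i$, equation (6) gives

$$|c^\top f(S)\Sigma v|=\Big|\sum_i\frac{a_i}{\chi_i}\,c^\top f(S_i)\zeta_i\Big|\le\sqrt\Xi\sum_i\frac{\|(g(S_i)+\delta I)H_i^{-1/2}\zeta_i\|}{\chi_i}.$$

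Given $O$, $u_1,\dots,u_{i-1}$ and $S_i$, the vector $H_i^{-1/2}\zeta_i$ is centred Gaussian. By Lemma 3.1, its covariance is at most $CI$ with probability tending to one. The function $g$ is deterministic, so Gaussian concentration bounds the $i$-th numerator by

$$C\big(\sqrt{\operatorname{rank}g(S_i)}+\delta\sqrt n\big)+O_P(1).$$

By interlacing, $\operatorname{rank}g(S_i)\le n_F+n_{N_\delta}+O(1)$. Finally, $\chi_i/\sqrt T\to1$ in probability. Letting $T\to\infty$ and then $\delta\to0$ proves (12).

*Step 3.* Fix $A,M>0$ and put $c_b=\Pi_{I_b}c$. Split $c$ into three parts:

- $c'$ collects $I_\infty$ and the intervals with $\|c_b\|^2>An_{I_b}/T$;
- $c''$ collects the other intervals with $\|c_b\|<1/(\ell\sqrt B)$;
- $c'''$ collects the remaining intervals.

The inner product of each part with $\Sigma v$ is bounded in absolute value by $\Xi$, which is uniformly integrable.

On $\mathcal G$, the intervals of $c'$ contain at most $T/A+r$ eigenvalues. There are only finitely many unions $F$, so (12) applies to this random union. Also $\|c''\|_H\le C/\ell$. Therefore

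$$\limsup\mathbb E\,|(c'+c'')^\top\Sigma v|\le Cj/\sqrt A+C/\ell.$$

Write $c'''=Y_0a$, where $Y_0$ has columns $c_b/\|c_b\|$ and $a_b=\|c_b\|$. By (11) and the lower bound on these norms, $\|P_{\mathcal X}Y_0\|=o_P(1)$. Orthonormalizing $(I-P_{\mathcal X})Y_0$ thus gives, with probability tending to one, a matrix $Y$ with $\|Y-Y_0\|=o_P(1)$. Its columns lie in the range of $\Pi$ and are orthogonal to $\mathcal K_j$. So condition (i) of Lemma 3.3 holds with probability tending to one.

Each interval of $c'''$ has $n_{I_b}\ge T/(AB\ell^2)$. Hence $\dim E_b\ge n_{I_b}-B-2\ge n_{I_b}/2$, and (ii) and (iii) hold with $2A$ in place of $A$. Since $\|\Pi\Sigma v\|\le C\Xi$, the truncation at level $M$ changes the expectation by at most $C/M$. Lemma 3.3 now gives

$$\limsup\mathbb E\,c^\top\Sigma v\le C\Big(\frac j{\sqrt A}+\frac1M+\frac1\ell+M\sqrt{\frac A\ell}\Big).$$

Choosing $A$ and $M$ large, and then $\ell$ large, makes the right side smaller than $\varepsilon$. This is a contradiction. $\square$

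**THEOREM 3.5.** For every $\varepsilon>0$ there are $k_0$ and $T_0$, depending only on $\varepsilon,\rho,\kappa,r$, such that the following holds under **Assumptions** 3.1 and 3.2. For all $T\ge T_0$, $k\ge k_0$ and $t\ge k+2$, the output of **Algorithm** 1 satisfies

$$\mathbb E\,V(\hat w)\le(1+\varepsilon)\,\frac{t-1}{t-k-1}\,R_T(\Sigma).\tag{13}$$

In particular, if $T,k\to\infty$ and $k/t\to0$, then $\mathbb E\,V(\hat w)\le(1+o(1))R_T(\Sigma)$, uniformly over all $n$ and $\Sigma$ satisfying the assumptions.

PROOF.

Let $\varepsilon<1$, and let $Z_k$ be the minimum of $V/V_*$ over the portfolios in $\mathcal K_k$. By Lemma 3.1, $V_*\le R_T\le CV_*$, and $\mathbb EZ_k^2\le C$ for $k>r$.

Take a rule $w$ whose average risk in (4) is at most $R_T+\varepsilon V_*$, and set $x=w/\sqrt{V_*}$. We have $\|x\|_H^2\le(1+\|W\|)V(x)$. By Markov's inequality there is $M_0=M_0(\varepsilon,\rho,\kappa,r)$ such that

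$$\mathcal A=\mathcal G\cap\{\|x\|_H\le M_0\}$$

has probability at least $1-\varepsilon^2$ for large $T$. This event depends only on $S$. Redefine $x=0$ off $\mathcal A$, and put $M_1^2=(1+L)M_0^2$.

For an integer $N$ to be fixed below, define

$$j_1=r+1,\qquad j_{l+1}=\max\{D(j_l+3r,\ \varepsilon/M_1^2),\ j_l+3r+2\},\qquad k_0=j_N+3r+1.$$

If $n\le k_0\le T$, then $Z_{k_0}=1$ and (13) follows from (5). Otherwise let $q_1=e,q_2,\dots,q_{k_0}$ be the Lanczos vectors, so that $q_1,\dots,q_i$ is an orthonormal basis of $\mathcal K_i$. Put $b_i=q_i^\top Sq_{i+1}$.

On $\mathcal A$, one of the indices $i=j_l,j_l+3,\dots,j_l+3r$ has $|b_i|\le L$. Indeed, if not, suitable signs in $(q_i\pm q_{i+1})/\sqrt2$ would give $r+1$ orthonormal, mutually $S$-orthogonal vectors with Rayleigh quotients above $L$, contradicting $\mathcal G$. Let $i_l$ be the first such index.

Split $x=x^{(0)}+\dots+x^{(N)}$ orthogonally along the chain $\mathcal K_{i_1}\subset\dots\subset\mathcal K_{i_N}\subset\mathbb R^n$. Since $S\mathcal K_i\subset\mathcal K_{i+1}$, the only cross terms in $\|x\|_H^2$ are $2b_{i_l}(q_{i_l}^\top x)(q_{i_l+1}^\top x)$. Thus

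$$\sum_l\|x^{(l)}\|_H^2\le\|x\|_H^2+L\|x\|^2\le M_1^2.$$

The same bound holds if consecutive pieces are merged.

Choose a deterministic $l\in\{1,\dots,N-1\}$ with $\mathbb E\|x^{(l)}\|_H^2\le M_1^2/(N-1)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,V(x^{(l)})\le\mathbb E\big[\Xi\|x^{(l)}\|_H^2\big]\le\frac{CM_1^2}{\sqrt{N-1}}.$$

Fix $N$ so that the right side is at most $\varepsilon^2$.

Write $x=v+x^{(l)}+c$, where $v$ collects the earlier pieces and $c$ the later ones. Then $v\in\mathcal K_{j_l+3r}$ and $c\perp\mathcal K_{j_{l+1}}$, and both have $H$-norm at most $M_1$. Lemma 3.4 gives $|\mathbb E\,c^\top\Sigma v|\le\varepsilon$ for large $T$. Since $V(c)\ge0$,

$$\mathbb E\,V(v)\le\mathbb E\,V(v+c)+2\varepsilon\le\big(\sqrt{\mathbb E\,V(x)}+\varepsilon\big)^2+2\varepsilon\le R_T/V_*+C\varepsilon.$$

On $\mathcal A$ we have $e^\top v=e^\top x$, so $\sqrt{V_*}\,v$ is a portfolio in $\mathcal K_{k_0}$ and $Z_{k_0}\le V(v)$. The complement of $\mathcal A$ contributes at most $C\varepsilon$ to $\mathbb EZ_{k_0}$. Hence

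$$V_*\,\mathbb EZ_{k_0}\le(1+C\varepsilon)R_T.$$

Finally, $Z_k$ is nonincreasing in $k$. Rescaling $\varepsilon$ and applying (5) proves (13). $\square$

The last statement of the theorem allows $k$ and $t$ to grow arbitrarily slowly, so the method needs no knowledge of $\rho$, $\kappa$ or $r$.

The proof also works for any fixed unit vector $e$. Take $e$ to be the response coordinate of a centred Gaussian regression whose joint covariance matrix satisfies Assumption 3.2. Then $V$ is the prediction risk and the CG iterates are the partial least squares estimates. Their recombination is thus asymptotically optimal among linear predictors that are computed from $S$ and are equivariant under rotations of the features.

## 4. COMPARISON WITH OTHER PORTFOLIO RULES

The comparisons in this section are analytical. For $n<T$, the formula preceding (5) shows that running CG to convergence gives expected true variance $V_*(T-1)/(T-n)$. Its ratio to $V_*$ is unbounded as $n/T\to1$. In contrast, under Assumptions 3.1 and 3.2, Lemma 3.1 and (5) bound the risk of the RCG method by $CV_*$ for large $T$ whenever $k\ge r$ and $t\ge2k+1$.

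### 4.1. Application in a One-Factor Market

An *eigenvalue shrinkage rule* has the form $w=\Phi(S)e/e^\top\Phi(S)e$, where $\Phi(S)$ is positive definite and $\Phi(OSO^\top)=O\Phi(S)O^\top$ for every orthogonal $O$. This class contains linear and nonlinear shrinkage [16; 17]. We show that the whole class can fall far short of the benchmark (4). The mechanism is related to the dispersion bias of [12].

**PROPOSITION 4.1.** There is an absolute constant $c_*>0$ with the following property. Fix an integer $\rho\ge1$ and let $n=\rho T$. For all large $T$ there is a matrix $\Sigma=I+(n-1)uu^\top$, with $\|u\|=1$, such that under Gaussian returns every eigenvalue shrinkage rule satisfies

$$\mathbb E\,V(w)\ge c_*\,\rho\ \mathbb E\,V(\hat w)\qquad\text{whenever }k\ge1,\ t\ge2k+1.$$

PROOF.

Let $c_0>0$ be a small absolute constant, and put

$$s^2=\frac{c_0}{Tn},\qquad\tau^2=\frac{s^2(n-1)}8\sim\frac{c_0}{8T}.$$

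Choose orthonormal $u,u'$ such that $e=x/\|x\|$, where $x=u+\tau u'$. We can write $TS=(\sqrt n\,fu^\top+Z)^\top(\sqrt n\,fu^\top+Z)$, where $f\in\mathbb R^T$ is standard Gaussian and $Z$ is independent of $f$, with independent standard Gaussian rows in $u^\perp$.

*Lower bound.* Normalize $\operatorname{tr}\Phi=1$. The matrix $\Phi$ has the eigenvectors of $S$, and its eigenvalues $\phi_i$ depend only on the spectrum $\lambda_1\ge\lambda_2\ge\cdots$ of $S$. Let $a_i$ be the coordinates of $u$ in an eigenbasis of $S$ chosen uniformly at random. Since $\|S/n-uu^\top\|\to0$ in probability, the event

$$\mathcal E=\{\lambda_1\le2n,\ |a_1|\ge1/2\}$$

has probability tending to one.

Given the spectrum, $a$ has density proportional to $\exp\big(\frac T2(1-\frac1n)\sum_i\lambda_ia_i^2\big)$ on the unit sphere. For $i\ge2$, condition also on the coordinates other than $a_1$ and $a_i$. The polar angle $\psi$ of $(a_1,a_i)$ then has density proportional to $\exp(-b\sin^2\psi)$ with $0\le b\le T\lambda_1/2$. This density is at most an absolute constant times $\sqrt{1+b}$.

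On $\mathcal E$, the inequality $|a_i|\le s$ forces $|\sin\psi|\le2s$. For small $c_0$, it follows that $\mathcal E\cap\{|a_i|\le s\}$ has probability at most $1/16$ given the spectrum. For $i=1$ this event is empty. Applying Markov's inequality to the sum of the $\phi_i$ with $|a_i|\le s$, we obtain

$$u^\top\Phi u\ge s^2/2$$

with probability at least $3/4$ for large $T$.

The law of $\Phi$ is invariant under rotations fixing $u$, so $\mathbb E\,u'^\top\Phi u'\le1/(n-1)$. Hence $\tau^2u'^\top\Phi u'\le s^2/2$ with probability at least $3/4$. When both inequalities hold,

$$2u^\top\Phi x-x^\top\Phi x=u^\top\Phi u-\tau^2u'^\top\Phi u'\ge0.$$

Then $u^\top w\ge1/2$ and $V(w)\ge n/4$. Therefore $\mathbb E\,V(w)\ge n/8$.

*Upper bound.* Put $\xi=Sx/(u^\top Sx)-u$. Since $u^\top Sx=n(1+o_P(1))$,

$$\xi=(1+o_P(1))\frac{Z^\top(\sqrt n\,f+\tau Zu')}{Tn},\qquad\|\xi\|^2=\frac{1+o_P(1)}T,\qquad u'^\top\xi=o_P(\tau).$$

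The vector $y=x-Sx/(u^\top Sx)=\tau u'-\xi$ lies in $\mathcal K_2$ and is orthogonal to $u$. Thus

$$V\Big(\frac y{e^\top y}\Big)=(1+o_P(1))\frac{\tau^2+1/T}{\tau^4}=(c_1+o_P(1))\,T$$

for an absolute constant $c_1$. Also $V_*\le V(u'/e^\top u')=O(T)$. By Lemma 3.1(b) with $r=1$, the minimum of $V/T$ over the portfolios in $\mathcal K_2$ is therefore uniformly integrable. Now (5) gives $\mathbb E\,V(\hat w)\le3c_1T$ for large $T$, and the result follows with $c_*=1/(24c_1)$. $\square$

## 5. CONCLUSION

For Gaussian returns with $n=O(T)$ and a spectrum that is bounded apart from finitely many factors, the first few CG iterates span a portfolio that is asymptotically as good as any equivariant rule. For each fixed accuracy, a bounded number of extra observations suffices to find it. Neither full convergence nor eigenvalue shrinkage has this optimality property.

The proof assumes exact arithmetic, and its compactness step gives no explicit value of $k_0$. Rules that use the identity of the assets, such as a ban on short sales, are covered only through the average in (4). Explicit iteration counts and non-Gaussian returns remain open.
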